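# Five TTL Caches Approximate Every Stationary Stream. The Case of Poisson Requests and Phase-Type Timers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree of TTL caches with Poisson requests and phase-type timers is known to emit its misses as a Markov arrival process (MAP). We ask the converse question: which processes can be emitted? We prove that one fixed tree, with five caches and two Poisson sources, approximates every stationary simple point process of finite rate, in law and in rate. Only the source rates and timer distributions depend on the target. Constant timers suffice if the tree may grow, and so do trees of LRU and FIFO caches, observed through the misses of one object. In contrast, some targets are out of reach for lines, and for bounded-size trees whose caches all reset their timers on hits or all do not. The approximation results are qualitative: rates, phases and capacities are not bounded.

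## 1 Introduction

A Time-to-Live (TTL) cache keeps an object until a timer runs out, and forwards the requests that it cannot serve. In a hierarchy, the misses of one level are the requests of the next. Any analysis of the hierarchy therefore needs a class of point processes large enough to hold all these streams.

Renewal processes are such a class for lines of caches [10], but they do not survive merging. Berger, Gland, Singla and Ciucu [4] treated trees by proving that MAPs are closed under caching with phase-type (PH) timers. MAPs, however, are dense among stationary point processes [2], whereas a cache can only delete requests, using independent timers. The branches of a tree cannot even synchronize with each other. One might expect that Poisson requests lead to a much smaller class, with a structure that a simpler analysis could exploit.

In this paper we show that, up to closure, there is no smaller class. We consider the $\mathcal R$ policy, which restarts the timer at every request, and the $\Sigma$ policy, which restarts it only at misses. The targets are stationary simple point processes of finite rate, not necessarily ergodic. Approximation means convergence of the laws on bounded time windows, together with convergence of the rates.

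The results come in three parts.

1. Two $\Sigma$ caches feeding a line of three $\mathcal R$ caches approximate every target, for suitable Poisson rates and PH timers (Theorem 1).
2. Trees of unbounded size do so with constant timers (Theorem 2). The same then holds for the misses of one object in trees of finite LRU and FIFO caches under independent Poisson requests (Corollary 1).
3. No line is universal, and neither are bounded-size trees that use only $\mathcal R$ or only $\Sigma$ (Theorem 3).

The first two constructions store the target in different places. One puts it in the timer distributions and keeps the topology fixed. The other puts it in the topology and in one constant per cache.

Section 2 recalls the policies and earlier work, and Section 3 fixes definitions and tools. Sections 4 and 5 give the two constructions, Section 6 proves the obstructions, and Section 7 concludes. Three proofs are deferred to the Appendix.

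## 2 Cache Models and Related Work

We follow a single object and use the policies of [4]. Each cache draws i.i.d. timers. A request is a hit if it finds the timer running, and a miss otherwise.

1. *Policy $\mathcal R$:* every request starts a new timer.
2. *Policy $\Sigma$:* only misses start a new timer.
3. *Policy $\min(\Sigma,\mathcal R)$:* one timer of each kind is kept, and a hit needs both to be running.

With constant timers, $\mathcal R$ and $\Sigma$ are the characteristic-time models of LRU and FIFO [6, 11]. They are also the classical type II and type I counters [13].

Earlier work on miss streams goes from a given network to its output. Fofack et al. [10] derived the renewal miss process of a line of $\mathcal R$ caches. Bianchi et al. [5] computed the inter-miss distribution of an LRU cache under the characteristic-time approximation and described its smoothing effect. Lines with exponential timers also occur, in another language, in the signal-recovery system of van den Berg and Tóth [3]. For trees, the exact MAP analysis of [4] was extended to fetch delays by Elsayed and Rizk [9]. We know of no earlier work on which processes a cache tree can produce.

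The closest approximation result is the density of MAPs, due to Asmussen and Koole [2], who also allow marks. There the underlying Markov chain can be designed freely. By [4], the outputs of our five-cache tree are MAPs. Theorem 1 thus strengthens the stationary unmarked case: a dense family is already specified by two rates and five PH distributions.

Three ideas are borrowed. Approximating stationary laws by periodic ones is standard in ergodic theory [12]. Reading a slow phase from two fast clocks is the vernier principle. Repeatedly splitting the longest gap on a circle goes back to de Bruijn and Erdős [8].

## 3 Roadmap

**Definition 1 (Cache Tree).** A cache tree is a finite rooted tree of caches. Each leaf has its own Poisson source of requests, and every other node receives the misses of its children. There are no delays, and all sources and timers are independent. The *output* is the stationary process of misses at the root. A *line* is a tree with one leaf.

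With PH timers, the tree is a finite Markov chain in which the empty state is reachable from every state. With constant timers, any long enough silence of the sources empties it. In both cases the stationary regime exists and is unique.

**Definition 2 (Streams and Universality).** A *stream* is a stationary simple point process $\xi$ on $\mathbb R$ with finite rate $r(\xi)$. We write $\xi_n\Rightarrow\xi$ if $\xi_n$ converges to $\xi$ in law, for the vague topology, and $r(\xi_n)\to r(\xi)$. A family of trees is *universal* if every stream is such a limit of its outputs.

Let $\mathcal L_\xi(\varphi)=E\exp(-\sum_{x\in\xi}\varphi(x))$ for continuous $\varphi\ge0$ of compact support. Convergence in law is equivalent to convergence of all $\mathcal L_{\xi_n}(\varphi)$, and implies joint convergence of the counts in bounded intervals [7, Ch. 11]. We use four further facts.

- **Metrizability.** Since $|\mathcal L_\xi(\varphi)-\mathcal L_\xi(\psi)|\le r(\xi)\|\varphi-\psi\|_1$, the rate and countably many test functions determine $\Rightarrow$. Hence a limit of limits is a limit.
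- **Coupling.** By Skorokhod's theorem, convergence in law can be realized almost surely. In a bounded interval whose endpoints are not in $\xi$, the points of $\xi_n$ then eventually correspond one-to-one to those of $\xi$ and converge to them.
- **Superposition.** Superposition of independent streams preserves $\Rightarrow$, because Laplace functionals multiply and rates add.
- **Domination.** If $\xi_n\Rightarrow\xi$, and streams $\zeta_n\subset\xi_n$ converge in law, then their rates converge too. Indeed, the counts $\xi_n[0,1]$ converge in law and in mean, so they are uniformly integrable.

**Notation (Patterns).** A *pattern* is a nonempty, locally finite, periodic set $P\subset\mathbb R$. Its *gaps* are the distances between consecutive points. We write $[P]$ for the stream $P+U$, with $U$ uniform over one period. A stream $[\delta\mathbb Z]$ is a *clock*.

The first lemma reduces the problem to patterns. Its proof is in Appendix A.1.

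**Lemma 1 (Patterns Are Dense).** *Every stream is a limit of streams $[P]$.*

**Lemma 2 (Clocks).** *Feed a $\Sigma$ cache with Poisson requests of rate $k$. Let its timer be the constant $\delta$, or Erlang with $k$ phases and mean $\delta$. As $k\to\infty$, its output converges to $[\delta\mathbb Z]$.*

*Proof.* The output is a stationary renewal process whose gap is a timer plus an exponential time of rate $k$. This gap tends to $\delta$ in $L^1$. So the rate tends to $1/\delta$, and the time to the first point becomes uniform on $[0,\delta]$. ∎

An $\mathcal R$ cache with timer $T$ forwards each request independently, with probability $\mathbb P(T<\ell)$, where $\ell$ is the gap that precedes the request. Write $\mathcal R_T(\xi)$ for this thinning of $\xi$. It makes sense for every law of $T$ on $[0,\infty)$. The next lemma is proved in Appendix A.2.

**Lemma 3 (Continuity of $\mathcal R$).** *Let $\xi_n\Rightarrow\xi$ and let $T_n\to T$ in law. If almost surely no gap of $\xi$ is an atom of $T$, then $\mathcal R_{T_n}(\xi_n)\Rightarrow\mathcal R_T(\xi)$.*

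PH laws are dense among the laws on $[0,\infty)$ [1, Ch. III]. We may therefore design with exact clocks and arbitrary $\mathcal R$ timers, provided that no gap is an atom of the timer that tests it.

## 4 A Fixed Tree with Phase-Type Timers

Consider the following tree.

```
Poisson → C1 (Σ) ─┐
                  ├→ C3 (R) → C4 (R) → C5 (R) → origin
Poisson → C2 (Σ) ─┘
```

The leaves act as two fast clocks whose relative phase $u$ drifts slowly. Cache $C_3$ occasionally absorbs a tick, with a probability that decreases in $u$. Cache $C_4$ detects the resulting hole, with a probability that increases in $u$. The product of a decreasing and an increasing function can have any positive smooth shape, up to a constant factor, and faster clocks compensate for that factor. Finally, $C_5$ reduces short bursts to single points.

### 4.1 Four Caches and Periodic Intensities

For a periodic, locally integrable $f\ge0$, let $\Pi_f$ be the Poisson process with intensity $f(t+V)$, where $V$ is uniform over one period.

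**Proposition 1 (Periodic Intensities).** *Every $\Pi_f$ is a limit of miss streams of $C_4$, with PH timers at $C_1,\dots,C_4$.*

*Proof.* Rescale time so that $f$ has period 1. We have
$$|\mathcal L_{\Pi_f}(\varphi)-\mathcal L_{\Pi_{\tilde f}}(\varphi)|\le\|\varphi\|_1\int_0^1|f-\tilde f|,$$
so it suffices to treat an $L^1$-dense set of intensities. We take
$$f(u)=u(1-u)g(u),\qquad 0\le u\le1,$$
with $g$ strictly positive and continuously differentiable on $[0,1]$.

Choose $\kappa\ge\max|g'/g|$ and put
$$p(u)=(1-u)e^{-\kappa u},\qquad q(u)=\frac{u\,g(u)\,e^{\kappa(u-1)}}{g(1)},\qquad K=g(1)e^{\kappa}.$$
Then $p$ decreases continuously from 1 to 0, $q$ increases continuously from 0 to 1, and $Kpq=f$.

*The clocks.* For $0<\delta<1/2$, let $\beta=3\delta/(1+\delta)$. Then $\beta>2\delta$ and $\beta/\delta=3-\beta$. Feed $C_3$ with independent clocks $A=a+\delta\mathbb Z$ and $B=b+\beta\mathbb Z$, where $a$ and $b$ are uniform over their periods.

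For $x=b+k\beta\in B$, let $y=x+\delta u(x)$ be the next point of $A$. Almost surely $0<u(x)<1$ for all $x\in B$. Modulo 1,
$$u(x)\equiv\frac{a-x}{\delta}\equiv\frac{a-b}{\delta}+k\beta\equiv x+V,\qquad V:=\frac{a-b}{\delta}-b. \tag{1}$$
Here $V$ is uniform modulo 1.

*The timers.* Take $\delta$ so small that $\varepsilon:=K\beta<1$. Define the timers of $C_3$ and $C_4$ by
$$\mathbb P(T_3>\delta u)=\varepsilon p(u),\qquad \mathbb P\big(T_4\le\delta(1+u)\big)=q(u),\qquad 0\le u\le1.$$
Almost surely $T_3<\delta<T_4<2\delta$. The only atom of $T_3$ is at zero, and $T_4$ has none. By Lemmas 2 and 3, the stream
$$\zeta_\delta=\mathcal R_{T_4}\big(\mathcal R_{T_3}(A\cup B)\big)$$
is a limit of miss streams of $C_4$ with PH timers. It remains to show that $\zeta_\delta\Rightarrow\Pi_f$ as $\delta\to0$.

*The misses.* Condition on $a$ and $b$. Fix $x\in B$ and write $u=u(x)$. Because $\beta>2\delta$, the requests at $C_3$ in $[y-2\delta,\,y+\delta]$ are exactly
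$$y-2\delta,\quad y-\delta,\quad x,\quad y,\quad y+\delta.$$
Their gaps are $\delta,\ \delta(1-u),\ \delta u,\ \delta$.

A request that follows a gap of length $\delta$ always misses at $C_3$. So $y-\delta$ and $y+\delta$ are misses, and the only possible hits are points of the form $x$ or $y$. These are hits independently, with probabilities $\varepsilon p(1-u)$ and $\varepsilon p(u)$ respectively.

Since $T_4>\delta$, a miss at $C_4$ needs an input gap longer than $\delta$. Such a gap occurs only when some $y$ is a hit at $C_3$, and it then ends at $y+\delta$. Its length is $\delta(1+u)$ if $x$ was a miss, and $2\delta$ if $x$ was a hit. Thus $\zeta_\delta$ consists of points $y+\delta$, each present with probability
$$\pi(u)=\varepsilon p(u)\Big[\big(1-\varepsilon p(1-u)\big)q(u)+\varepsilon p(1-u)\Big]=\beta f(u)+O(\delta^2), \tag{2}$$
uniformly in $u$. Different $x\in B$ involve different timers, so these events are independent.

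*The limit.* The conditional Laplace functional is
$$\prod_{x\in B}\Big(1-\pi(u(x))\big(1-e^{-\varphi(y+\delta)}\big)\Big).$$
It has $O(1/\delta)$ nontrivial factors, and $|y+\delta-x|\le2\delta$. By (1) and (2), its logarithm is, up to $o(1)$, a Riemann sum of mesh $\beta$ for
$$-\int f(t+V)\big(1-e^{-\varphi(t)}\big)\,dt.$$
The error is uniform in $a$ and $b$, since $f$ and $\varphi$ are uniformly continuous. Taking expectations gives $\mathcal L_{\zeta_\delta}(\varphi)\to\mathcal L_{\Pi_f}(\varphi)$. Finally, $r(\zeta_\delta)=\beta^{-1}\int_0^1\pi\to\int_0^1f$. ∎

### 4.2 The General Result

**Theorem 1 (Five Caches Are Universal).** *For every stream $\xi$ there is a sequence of Poisson rates and PH timers for which the outputs of the tree $C_1,\dots,C_5$ converge to $\xi$ in the sense of Definition 2.*

*Proof.* By Lemma 1 it suffices to treat $\xi=[P]$. Let $3c$ be the smallest gap of $P$. For $k>1/c$, let $f_k$ equal $k^2$ on the windows $[p,p+1/k]$, $p\in P$, and zero elsewhere.

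Points of $\Pi_{f_k}$ in the same window are less than $c$ apart. Points in different windows are more than $c$ apart. Hence $\mathcal R_c(\Pi_{f_k})$ consists of the first point of each nonempty window. A window is empty with probability $e^{-k}$, so
$$\mathcal R_c(\Pi_{f_k})\Rightarrow[P]\qquad\text{as }k\to\infty.$$
For fixed $k$, Proposition 1 approximates $\Pi_{f_k}$ at the input of $C_5$. Give $C_5$ Erlang timers that tend to $c$. Lemma 3 then shows that $\mathcal R_c(\Pi_{f_k})$ is a limit of outputs of the tree. ∎

Consequently, any property that is closed under $\Rightarrow$ and holds for all outputs of this tree holds for all streams. The approximation also carries over to the next level. By Lemma 3, an $\mathcal R$ cache with an atomless timer, placed above $C_5$, has in the limit the miss rate that it would have under the target traffic.

Unbounded request rates are unavoidable. If the sources have total rate $\Lambda$, then the output avoids $[0,1]$ with probability at least $e^{-\Lambda}$. So $[\mathbb Z]$ cannot be approached with bounded $\Lambda$.

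## 5 Growing Trees with Constant Timers

The characteristic-time models of LRU and FIFO have constant timers, so the freedom used in Section 4 is not available to them. In this section all timers are constant, and every cache uses $\mathcal R$ or $\Sigma$.

Call a pattern $P$ *realizable* if $[P]$ is a limit of outputs of such trees. Realizability is preserved by translation and by scaling, and $\mathbb Z$ is realizable by Lemma 2. By Lemma 3, we may also pass a realizable pattern through an $\mathcal R$ cache whose timer is not one of its gaps.

### 5.1 Two Simple Operations

A $\Sigma$ cache may remember its initial state forever. The following condition rules this out.

**Lemma 4 (Locking).** *Let $P$ be realizable, let $c>0$ not be a difference of two points of $P$, and put $\sigma(x)=\min\{p\in P:p>x+c\}$. Let $Q\subset P$ be a pattern with the same period, such that $\sigma$ maps each point of $Q$ to the next point of $Q$. If every orbit $x,\sigma(x),\sigma^2(x),\dots$ in $P$ enters $Q$ within a bounded time, then $Q$ is realizable.*

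*Proof.* Take outputs $\xi_n$ converging almost surely to $P+U$, and feed them to a $\Sigma$ cache with timer $c$. In any fixed bounded window and for large $n$, the points of $\xi_n$ match those of $P+U$ so closely that every comparison of a difference with $c$ has the same outcome.

Whatever its state at the start of the window, the cache misses within time $c+\ell_{\max}+1$, where $\ell_{\max}$ is the largest gap of $P$. Its later misses follow an orbit of $\sigma$. If the window starts early enough, the misses in a given interval $[-W,W]$ are therefore the points matched with $Q+U$. Rates converge by domination. ∎

Merging with a clock lets an $\mathcal R$ cache negate a pattern.

**Lemma 5 (Complement).** *If $P\subsetneq\mathbb Z$ is realizable, then so is $\mathbb Z\setminus P$.*

*Proof.* Merge $P+U$ with an independent clock $\mathbb Z+V$, and apply $\mathcal R_c$ with $1/2<c<1$. The fractional part $\theta$ of $U-V$ is uniform and independent of $U$. Each point of $P+U$ cuts a cell of the clock into gaps $\theta$ and $1-\theta$. By Lemma 3, the resulting stream is a limit of outputs.

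If $1-c<\theta<c$, then the misses are exactly the right ends of the uncut cells. They form the set $(\mathbb Z\setminus P)+U+1-\theta$, whose law given $\theta$ is $[\mathbb Z\setminus P]$. This event has probability $2c-1$, and given any $\theta$ the rate is at most 2. Let $c\to1$. ∎

### 5.2 General Results

For $p\in P$, write $p'$ for the next point of $P$. The key step turns each point into a run of prescribed length, although caches can only delete requests.

**Lemma 6 (Filling).** *Let $P\subset\mathbb Z$ be realizable, and let all its gaps be at least an integer $m\ge2$. Then*
$$H=\bigcup_{p\in P}\{p,p+1,\dots,p'-m\}$$
*is realizable.*

*Proof.* Complementing, scaling by $m$ and complementing again shows that
$$Y=\mathbb Z\setminus\{mn:n\in\mathbb Z\setminus P\}$$
is realizable. Apply a $\Sigma$ cache with timer $m-3/2$ to $Y$.

Say that an orbit at $x$ *tests* $n$ if $x+m-1=mn$. If it tests some $n\notin P$, it moves to $x+m$. In every other case it moves to $x+m-1$. Since $m-1\equiv-1\pmod m$, every orbit makes a test within $m$ steps. There are two cases.

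- After testing $n\notin P$, the orbit is at $mn+1$, and it next tests $n+1$.
- After testing $n\in P$, the orbit is at $mn$. The first multiple of $m$ among $mn+j(m-1)$, $j\ge1$, occurs at $j=m$. So it next tests $n+m-1$.

The gaps of $P$ are at least $m$, so the tests never skip a point of $P$. Every orbit therefore reaches $mP$ within a bounded time, and then visits all later points of $mP$. By Lemma 4, the common periodic orbit $Q$ is realizable.

The gaps of $Q$ equal $m-1$, except for a gap $m$ ending at $mn+1$ for each tested $n\notin P$. These $n$ form the set
$$\bigcup_{p\in P}\{p+m-1,\dots,p'-1\}=H+m-1.$$
An $\mathcal R$ cache with timer $m-1/2$ keeps exactly the corresponding points $mn+1$. They form a scaled translate of $H$. ∎

**Lemma 7 (Cutting).** *Under the assumptions of Lemma 6, let $1\le h\le m$ be an integer. Replace each gap $\ell$ of $P$ by the gaps $h,\dots,h,\rho$ of total length $\ell$, where $m\le\rho<m+h$ and $h$ may occur zero times. The resulting pattern is realizable.*

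*Proof.* Apply a $\Sigma$ cache with timer $h-1/2$ to $H$. From $x\in\{p,\dots,p'-m\}$, an orbit moves to $x+h$ if $x+h\le p'-m$. Otherwise it moves to $p'$, because $x+h\le p'$. Hence every orbit reaches the next point of $P$, and from then on follows the stated pattern. Lemma 4 applies. ∎

**Lemma 8 (Increasing Gaps).** *Let $\ell_1<\dots<\ell_n<2\ell_1$ be positive integers. The pattern whose gaps repeat $\ell_1,\dots,\ell_n$ cyclically is realizable.*

*Proof.* For $n=1$ the pattern is a clock. For $n\ge2$, the shorter sequence $\ell_3,\dots,\ell_n,\ \ell_1+\ell_2$ satisfies the same hypothesis, so it is realizable by induction.

Apply Lemma 7 with $h=\ell_1$ and $m=\ell_2$. The gaps $\ell_3,\dots,\ell_n$ lie in $[m,m+h)$ and are unchanged. The gap $\ell_1+\ell_2$ becomes $\ell_1,\ell_2$. ∎

**Theorem 2 (Constant Timers Are Universal).** *Every stream is a limit of outputs of trees of $\mathcal R$ and $\Sigma$ caches with constant timers. The size of the trees may grow along the sequence.*

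*Proof.* Take a nonempty $S\subset\{1,\dots,n\}$ and an integer $M\ge n$. Encode $S$ in the parities of the gaps
$$\ell_i=2M+2i+\mathbf 1_{\{i\in S\}},\qquad i=1,\dots,n.$$
They satisfy the hypothesis of Lemma 8.

Apply Lemma 7 with $h=m=2$. An even gap becomes $2,\dots,2$, and an odd gap becomes $2,\dots,2,3$. An $\mathcal R$ cache with timer $5/2$ then keeps exactly the right ends of the odd gaps. In one period these are the points $\ell_1+\dots+\ell_i$ with $i\in S$.

Scaling by $1/(2M)$ and letting $M\to\infty$ shows that $S+n\mathbb Z$ is realizable. A pattern of period $L$ is the limit of its roundings to the grid $(L/n)\mathbb Z$, so every pattern is realizable. Lemma 1 completes the proof. ∎

### 5.3 Capacity-Driven Caches

Now let each node be an LRU or FIFO cache of finite capacity, which stores every object that misses at it. The catalogue is finite, and there are no delays. The requests for the different objects at the different leaves are independent Poisson processes.

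**Corollary 1 (LRU and FIFO Trees).** *Every stream is a limit of the stationary root miss streams of one tagged object in such trees. The tree, the capacities, the catalogue and the rates may vary along the sequence.*

The proof, in Appendix A.3, uses requests for many unpopular objects to run the timers.

## 6 Obstructions to Universality

The tree of Theorem 1 contains a merge, a $\Sigma$ cache and an $\mathcal R$ cache. Every universal fixed tree of $\mathcal R$ and $\Sigma$ caches needs all three. In this section the timers may have any laws on $(0,\infty)$, and the trees are in a stationary regime.

**Theorem 3 (Obstructions).** *Let $N\ge1$ and $J=80N^2$. Let $\xi^*$ be the clock with random period $3^I$, where $I$ is uniform on $\{1,\dots,J\}$. Then $\xi^*$ is not a limit of outputs of any one of the following families:*

1. *lines of any length, with any of the three policies;*
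2. *trees of at most $N$ caches, all using $\mathcal R$;*
3. *trees of at most $N$ caches, all using $\Sigma$.*

*Proof.* Put $W=3^J$. Let $E_j$ be the event that $[-W,0)$ contains exactly $W/3^j$ points. Divide $[0,W)$ into half-open intervals of length $3^j$, and let $G_j$ be the event that each contains exactly one point.

Under $\xi^*$, both events almost surely equal $\{I=j\}$. Along any sequence converging to $\xi^*$, we therefore have $\mathbb P(E_j)\to1/J$ and
$$\mathbb P(G_j\mid E_j)\to1\qquad(j=1,\dots,J). \tag{3}$$

*Case 1.* A miss at the root of a line restarts every timer, so the output is a renewal process. The time $D$ between its first and third points after time 0 is thus independent of the points before 0. But $G_1$ implies $D<9$, and $G_2$ implies $D>9$. This contradicts (3).

*Case 2.* Start two copies of the tree at time 0, from the stationary state conditioned on $E_1$ and on $E_2$ respectively. Give them the same source requests afterwards.

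For each cache $v$ and each source request $x$, draw an independent timer $T_{v,x}$, shared by the copies. In either copy, the first request at $v$ is tested against the initial state. Each later request $x$ misses at $v$ if its preceding gap there exceeds $T_{v,x}$. The input of $v$ is independent of these timers, so each copy has the correct law.

Suppose that the two inputs of a cache differ in $d$ requests. A common request can be treated differently only if, in the union of the two inputs, it comes first or directly follows one of those $d$ requests. The two miss sets thus differ in at most $2d+1$ requests. By induction over the tree, the root outputs differ in at most $2^N-1$ requests.

By (3), with probability tending to one, the two copies have $W/3$ and $W/9$ misses in $[0,W)$. The difference $2\cdot3^{J-2}$ exceeds $2^N$, a contradiction.

*Case 3.* Regard each source as an additional node. Its timers are its inter-request times, and its misses are its requests. There are then at most $2N$ nodes.

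Fix $j$, and put $s=3^j$ and $a_j=s/(3(N+1))$. Call a timer *long* if it exceeds $a_j$ or was started before time 0. We claim:

> If $[t,t+s)\subset[0,W)$ contains exactly one root miss, then a long timer starts or ends in that interval.

Suppose not, and let $v_0,\dots,v_k$, with $k\le N$, be the path of the missed request from its source to the root. Each $v_i$ misses inside the interval, so none of its timers covers the interval. Hence all its timers that meet the interval have length at most $a_j$.

It follows by induction that $v_i$ misses in every subinterval $(y,\,y+(i+1)a_j]$. For the source this is immediate. For $i\ge1$, either $v_i$ misses by time $y+a_j$, or it is empty at that time and the next request from $v_{i-1}$ causes a miss. The root therefore misses in both $(t,t+s/3]$ and $(t+s/3,t+2s/3]$. This proves the claim.

Let $\nu_v$ count the timers drawn by node $v$ in $[0,W)$, and let $\nu_{v,j}$ count those that exceed $a_j$. By the claim, $G_j$ implies
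$$W/3^j\le\sum_v(1+2\nu_{v,j}). \tag{4}$$

The timers of one node occupy disjoint intervals. Truncated at $W$, those drawn in $[0,W)$ therefore sum to at most $2W$. Each timer is independent of everything that happened before it was drawn, including $E_j$. Wald's identity gives
$$E[\nu_v\mid E_j]\le\frac{2W}{E[T_v\wedge W]},\qquad E[\nu_{v,j}\mid E_j]=E[\nu_v\mid E_j]\;\mathbb P(T_v>a_j).$$
Markov's inequality applied to (4) now yields
$$\mathbb P(G_j\mid E_j)\le\frac{2N\,3^j}{W}+4\sum_v\frac{3^j\,\mathbb P(T_v>a_j)}{E[T_v\wedge W]}.$$

The $a_j$ grow geometrically with ratio 3 and are at most $W$. Hence $\sum_ja_j\mathbf 1_{\{T>a_j\}}\le\frac32(T\wedge W)$. Summing over $j$, we obtain
$$\sum_{j=1}^J\mathbb P(G_j\mid E_j)\le3N+36N(N+1)\le75N^2<J.$$
This contradicts (3). ∎

## 7 Conclusion

The closure theorem of [4] places the outputs of cache trees with PH timers among the MAPs. We have proved a converse: five caches with Poisson requests already give a dense family of stationary streams. Larger trees do the same with constant timers, or with LRU and FIFO caches. Simpler descriptions of miss streams must therefore use restrictions on the rates, timers or topology.

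Our approximations concern bounded windows and the mean rate. They do not control other long-run quantities, such as the asymptotic variance.

Two questions remain open here. First, trees with at most two caches are lines, so the smallest universal tree has three, four or five caches. We do not know which. Second, Theorem 3 does not cover single-policy trees of unbounded size. For $\mathcal R$, the proof of Theorem 1 shows that such trees are universal exactly when they can approximate a clock.

## Appendix A Deferred Proofs

### A.1 Proof of Lemma 1

If $r(\xi)=0$, take $[L\mathbb Z]$ with $L\to\infty$. Otherwise, it suffices to approximate the rate and finitely many values $\mathcal L_\xi(\varphi)$. By stationarity, we may assume that these test functions are supported in $[0,W]$.

Fix $w>W$, and let $B_0,B_1,\dots$ be independent copies of $\xi\cap[0,w)$. Let $P_k$ be the set of period $kw$ that equals $iw+B_i$ on $[iw,(i+1)w)$, for $0\le i<k$. Almost surely it is nonempty for large $k$. For a fixed realization,
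$$\mathcal L_{[P_k]}(\varphi)=\frac1{kw}\int_0^{kw}\exp\Big(-\sum_{p\in P_k}\varphi(p-t)\Big)\,dt.$$

For $t\in[iw,(i+1)w-W)$, the integrand depends only on $B_i$ and has mean $\mathcal L_\xi(\varphi)$. The remaining values of $t$ form a fraction $W/w$ of the period, and the integrand lies in $[0,1]$. By the strong law of large numbers, almost surely
$$r([P_k])\to r(\xi),\qquad\limsup_k\big|\mathcal L_{[P_k]}(\varphi)-\mathcal L_\xi(\varphi)\big|\le W/w.$$
Choose $w$ large, then such a realization, and then $k$ large. ∎

### A.2 Proof of Lemma 3

Realize $\xi_n\to\xi$ almost surely. Write $\ell_x$ for the gap preceding the point $x$. Given $\xi_n$, the Laplace functional of the thinned process is
$$\prod_{x\in\xi_n}\Big(1-\mathbb P(T_n<\ell_x)\big(1-e^{-\varphi(x)}\big)\Big).$$
If $\xi$ is empty, this product is eventually 1.

Otherwise, by stationarity, $\xi$ has points arbitrarily far to the left. Choose a bounded interval that contains the support of $\varphi$ and one earlier point of $\xi$, and whose endpoints are not in $\xi$. The finitely many relevant points and gaps converge. The limiting gaps are not atoms of $T$, so the probabilities in the product converge as well.

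Bounded convergence gives convergence in law, and domination gives convergence of the rates. ∎

### A.3 Proof of Corollary 1

By Theorem 2, it suffices to approximate the output of one fixed tree with constant timers $T_v$. Keep its Poisson requests as those of the tagged object. At each leaf, add background requests of total rate $\Lambda$, spread evenly over $M$ other objects.

If node $v$ has $n_v$ leaves in its subtree, give it capacity $c_v=\lceil n_v\Lambda T_v\rceil$. Let it use LRU if its policy was $\mathcal R$, and FIFO if it was $\Sigma$. Take any stationary regime of this finite Markov chain.

Fix $W,\eta>0$. Choose $B$ so that, with probability at least $1-\eta$, the tagged requests leave a silence longer than $2\max_vT_v$ inside $[-B,-W]$.

For fixed $\Lambda$, let $M\to\infty$. With probability tending to one, the background requests in $[-B,W]$ concern distinct objects, none of which is cached at time $-B$. Each of them then misses at every node on its path.

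On this event, node $v$ evicts the tagged object at the $c_v$-th background arrival after its last tagged request (LRU) or last tagged miss (FIFO). A copy present at time $-B$ is evicted within $c_v$ background arrivals unless it is requested again.

The background requests from the leaves of the subtree of $v$ form a Poisson process of rate $n_v\Lambda$. Now let $\Lambda\to\infty$. By the functional law of large numbers, the time needed for $c_v$ of these arrivals tends to $T_v$ in probability, uniformly over starting times in $[-B,W]$.

Thus, with probability tending to one, a silence as above removes the tagged object from all caches, in both the TTL tree and the capacity-driven tree. Only finitely many tagged requests follow before time $W$. Almost surely no two of them are exactly $T_v$ apart, for any $v$. By induction over these requests, the two trees make the same decisions with probability tending to one.

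Since $W$ and $\eta$ are arbitrary, the tagged miss streams converge in law along a suitable sequence of pairs $(\Lambda,M)$. They are all contained in the same Poisson process, so their rates converge by domination. ∎
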